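# Monotone and Optimal Allocation Rules for Corrupted Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit algorithm can drive a truthful pay-per-click auction only if it is monotone: raising an arm's bid must not reduce its allocation, whatever the clicks are. Known monotone rules either have logarithmic regret and no protection against corrupted clicks, or guarantee only regret of order $\sqrt T$ or more. We give an exactly monotone rule with regret $O(\sum_{a\ne a^*}\log T/\Delta_a+C)+\tilde O(K/\Delta^2)$, where $C$ is the corruption level and the last term is independent of $T$ and $C$. The rule does not know the horizon, the gaps or $C$. Its two leading terms are optimal even without monotonicity. A variant keeps these leading terms under oblivious corruption and has regret $\tilde O(\sqrt{KT})$ on every click sequence.

**Keywords:** Multi-armed Bandits; Corruption; Monotone Allocation; Truthful Auctions

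## 1 Introduction

In a multi-armed bandit problem, a learner pulls one of $K\ge2$ arms in each of $T$ rounds and sees only the reward of that arm. Let $r_a$ be the mean of arm $a$, and let $a^*$ be the best arm, assumed unique. Write
$$\Delta_a=r_{a^*}-r_a,\qquad \Delta=\min_{a\ne a^*}\Delta_a,\qquad H=\sum_{a\ne a^*}1/\Delta_a .$$
The best possible regret is in general of order $H\log T$ [10].

In a pay-per-click auction the arms are advertisers, and a reward is a bid times a click. Both factors can be manipulated. Advertisers may misreport their bids, and payments can prevent this only if the learning rule is *monotone* [3, 4, 13]. Fraudulent users may alter the clicks, which is modelled by an adversary with an unknown corruption budget $C$ [12].

Each threat alone is compatible with logarithmic regret. For the two together, the best guarantee we know is $O(\sqrt{KT\log K}+C)$, obtained by treating the clicks as fully adversarial [16]. To our knowledge, it has been open whether a monotone rule can have regret logarithmic in $T$ and linear in $C$.

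The difficulty is that a robust rule must reconsider rejected arms. A higher bid from arm $i$ can change how often arm $k$ is reconsidered. That changes whether $k$ displaces a third arm, which may later displace $i$.

Our starting point is the analysis of SAMBA [7] by Liu, Wang and Fang [11]. They observe that the policy is a Markov chain, and that corruption enters the drift of a reciprocal probability linearly. Recovery time is therefore proportional to the corruption, and constantly many pulls per doubling of time suffice. We use a chain of this kind for a second purpose. When it is one-dimensional and moves in unit steps, it also preserves order.

### 1.1 Our Main Contribution

We answer the question positively with a rule called Elect-and-Audit.

1. It is monotone for every value of its random seed. Its regret against adaptive corruption is $O(H\log T+C)+\tilde O(K/\Delta^2)$ (Theorem 4).
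2. It yields a truthful auction with the same welfare regret (Corollary 5).
3. A variant also has near-optimal adversarial regret (Theorem 6). The price is a larger instance-dependent constant.

### 1.2 Related Work

**Table 1: Comparison of allocation rules.** Terms independent of $T$ and $C$ are omitted.

| Rule | Monotone | Corrupted stochastic regret | Adversarial regret |
|---|---|---|---|
| SAMBA, tuned to $\Delta$ [7, 11] | Not known | $O(K\log T/\Delta+C/\Delta)$ | – |
| Tsallis-INF [15] | Not known | $O(H\log T+C)$ | $O(\sqrt{KT})$ |
| NewCB [3] | Yes | $O(K\log T/\Delta)$ if $C=0$ | – |
| Separated exploration [4] | Yes | $\tilde O(K^{1/3}T^{2/3})+O(C)$ | $\tilde O(K^{1/3}T^{2/3})$ |
| Rule of [16] | Yes | $O(\sqrt{KT\log K}+C)$ | $O(\sqrt{KT\log K})$ |
| **Theorem 4** | **Yes** | $O(H\log T+C)$ | – |
| **Theorem 6** | **Yes** | $O(H\log T+C)$ | $\tilde O(\sqrt{KT})$ |
| Lower bound [10, 12] | – | $\Omega(H\log T+C)$ | – |

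Babaioff, Sharma and Slivkins [4] and Devanur and Kakade [8] introduced truthful bandit mechanisms and proved $T^{2/3}$ lower bounds for deterministic ones. Babaioff, Kleinberg and Slivkins [3] reduced randomized mechanisms to monotone rules and gave the elimination rule NewCB. Slivkins [13] asked for monotone rules for adversarial clicks, and [16] recently obtained regret $O(\sqrt{KT\log K})$. Abernethy et al. [1] studied truthfulness together with corrupted feedback.

Lykouris, Mirrokni and Paes Leme [12] introduced corrupted bandits. Gupta, Koren and Talwar [9] made the corruption term additive, and Tsallis-INF [15] attains the optimal order. These works do not address monotonicity.

Several of our ingredients are borrowed. The clamped scores adapt the nested intervals of NewCB. The audit samples at a rate of the same form as Tsallis-INF, and we bound its cost by the self-bounding argument of [14, 15]. Testing a candidate and reverting to a safe algorithm appears in [2, 5, 6], and paying for the test with negative regret is from [2]. Our contribution is a way to combine these steps that is exactly monotone.

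## 2 Preliminaries

### 2.1 Monotone Bandit Allocations

A *table* $\rho$ specifies a reward $\rho_a(t)\in[0,1]$ for every arm and round. A rule pulls $a(t)$ and observes $\rho_{a(t)}(t)$. In an auction, $\rho_a(t)=b_ay_a(t)$, where $b_a\in(0,1]$ is a bid and $y$ is the click table. Write $\rho\le_i\rho'$ if the tables agree outside row $i$ and $\rho_i(t)\le\rho'_i(t)$ for all $t$.

**Definition 1.** A rule is *ex-post monotone* if, for every click table, horizon and bids of the other arms, the expected number of clicks of arm $i$ is nondecreasing in $b_i$. It is *pathwise monotone* if, for every random seed and all $\rho\le_i\rho'$, each round given to $i$ on $\rho$ is also given to $i$ on $\rho'$.

The second property implies the first. We use two published results.

**Fact 2** ([3], Section 4). *Given an ex-post monotone rule and $\mu\in(0,1)$, there is a mechanism that runs the rule once, on randomly modified bids. It is individually rational, and for every click table it is truthful in expectation over its own coins. With probability at least $1-K\mu$, no bid is modified.*

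**Fact 3** ([16]). *For every horizon $n$ there is an ex-post monotone rule $\mathcal B_n$ whose expected regret against the best fixed arm is $O(\sqrt{Kn\log K})$ on every click table.*

Theorem 4 uses neither fact.

### 2.2 Corrupted Bandits

Before round $t$, an adversary sees the entire past, including the rule's past coins. It chooses a law for the reward vector, with means $r'_a(t)$, at cost $c(t)=\max_a|r'_a(t)-r_a|$. It does not see the coins of round $t$. Its total cost is at most $C$. The regret is
$$Rg(T)=\mathbb E\sum_{t\le T}\Delta_{a(t)} .$$
The adversary is *oblivious* if it fixes all the laws in advance and the rounds are independent.

### 2.3 Elect-and-Audit Algorithm

**Calendar.** Epoch $j=1,2,\dots$ consists of $j$ *blocks* of $2^j$ rounds. The first round after epoch $j$ is $t_j=(j-1)2^{j+1}+3$. For $j\ge2$ we have $j2^j\le t_j\le 2j2^j$.

For $j\in\{16,16^2,\dots\}$, *term $j$* consists of epochs $j+1,\dots,16j$. Its threshold $Z_j$ is the largest integer satisfying
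$$144\,jKZ_j^3\le2^j. \tag{1}$$
Epochs $1,\dots,16$ form term 1, with $Z_1=0$.

**Tickets.** Each round draws a fresh ticket with three independent uniform parts: an arm, a kind in {vote, challenge, defence, ageing}, and $U\in[0,1]$. A given kind *fires for $a$ at rate $x$* if the ticket shows that kind and arm $a$, and $U<4Kx$. For $x\le1/(4K)$, this has probability $x$. Rewards are rounded to bits $R_a(t)=\mathbb 1\{V_t<\rho_a(t)\}$ with a fresh uniform $V_t$.

**Elections.** An election of order $j$ has $M$ consecutive windows, of lengths $W_m\ge2^j$. Put $\varepsilon_m=2^{-m}$ and $n_m=36j4^m$. We require $M=0$ or $4Kn_M\le2^j$.

Let $\hat r_a^m$ be the sum of $R_a(t)/n_m$ over the rounds of window $m$ in which a vote fires for $a$ at rate $n_m/W_m$. Define the scores
$$s_a^0=\tfrac12,\qquad s_a^m=\operatorname{median}\{s_a^{m-1}-3\varepsilon_m,\ \hat r_a^m,\ s_a^{m-1}+3\varepsilon_m\}.$$

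- The *winner* $w$ maximizes $s_a^M$, with ties broken by index.
- Arm $k$ *beats* $a$ at stage $m$ if $s_k^m-s_a^m\ge6\varepsilon_m$. Let $m_a$ be the first stage at which $w$ beats $a$, or $\infty$ if there is none.
- Arm $a$ is *active* in window $m$ if $\max_ks_k^{m-1}-s_a^{m-1}<12\varepsilon_{m-1}$.

A firing vote causes a pull only if its arm is active. Lemma 7 shows that the unobserved scores are never needed.

**The base rule $\mathcal R$.** This rule has its own calendar and tickets. At each block of epoch $j$ it starts an election of order $j$ with the largest allowed $M$. The windows are that block and the next $M-1$ blocks. If a vote fires for an active arm in any running election, $\mathcal R$ pulls that arm. Otherwise, in block $\ell$ of epoch $j+2$, it pulls the winner of election number $\min\{\ell,j\}$ of epoch $j$. This election has ended, since $M\le j/2$. In epochs 1 and 2, $\mathcal R$ pulls arm 1.

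**Algorithm 1: Elect-and-Audit, term $j$.**

*Before the term.* At the start of epoch $j$, hold an election of order $j$ with $M=\lfloor\log_2\max\{Z_j,1\}\rfloor$. Window $m$ has $u_m=1+\lfloor j/(10m^2)\rfloor$ blocks. The winner becomes the *incumbent* $o$ of term $j$. Each $a\ne o$ gets a counter
$$z_a(t_j)=\big\lceil j/32+j2^{m_a}/u_{m_a}\big\rceil,$$
which is infinite if $m_a=\infty$.

*Alarm.* The alarm rings at the first round $\tau$ of the term at whose start some $z_a\ge Z_j$. If it never rings, $\tau$ denotes the first round after the term. Blocks that begin before $\tau$ are *incumbent blocks*, and the others are *base blocks*. Term 1 has no election, and its alarm rings at once.

*In round $t$, lying in epoch $j'$:*

1. In an incumbent block, the *default arm* is $o$. In a base block, it is the recommendation of a copy of the base rule started afresh for that block. This copy is fed 0 if the ticket is a vote or a challenge, and the true reward otherwise.
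2. If a vote fires for an active arm of a running election, pull that arm.
3. If $t<\tau$ and a challenge fires for some $a\ne o$ at rate $p_a=z_a(z_a+1)/(t+1)$, pull $a$.
4. Call the round *reserved for $a$* if a challenge fires for $a$ at rate $\bar p=Z_j^2/2^{j'}$. If $t\ge\tau$ and the round is reserved for $a$, pull $a$.
5. In all other cases, pull the default arm.
6. If $t<\tau$, update the counter of the ticket's arm $a\ne o$:
   - if a challenge fires at rate $p_a$, add $R_a(t)$;
   - if a defence fires at rate $z_a(z_a-1)/(t+1)$, subtract $R_o(t)$;
   - if ageing fires at rate $(z_a+1)/(t+1)$, add 1.

By (1), the election is allowed and $M\le j/3$. It uses at most $j/3+j\pi^2/60<j/2$ blocks, so it ends in the first half of epoch $j$. Counters remain positive. Before the alarm, all three rates in step 6 are at most $p_a\le\bar p\le1/(4K)$.

## 3 Regret of Elect-and-Audit under Corrupted Bandits

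**Theorem 4.** *Elect-and-Audit is pathwise monotone. For every $T\ge2$ and every adversary with corruption level $C$,*
$$Rg(T)=O\!\left(\sum_{a\ne a^*}\frac{\log T}{\Delta_a}+C+\frac K{\Delta^2}\log^8\frac{2K}\Delta\right).$$
*The implied constant is absolute.*

Fact 2 with $\mu=1/(KT)$ adds at most 1 to the regret, which gives the following.

**Corollary 5.** *For every $T$ there is an ex-post truthful, individually rational pay-per-click auction whose welfare regret under corrupted clicks satisfies the bound of Theorem 4.*

**Theorem 6.** *There is an ex-post monotone rule, not depending on $T$, with both of the following guarantees for all $T\ge2$.*

1. *On every click table, its expected regret against the best fixed arm is $O(\sqrt{KT\log K}\,\log T+K\log^7T)$.*
2. *Against oblivious corruption, $Rg(T)\le O(H\log T+C)+A(K,\Delta)$, where $A$ depends only on $K$ and $\Delta$.*

We explain the argument here and give the proofs in Appendices A and B.

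### 3.1 The case when $t<\tau$

As in SAMBA, a success of a challenger raises its sampling probability, and a success of the incumbent lowers it. The rates are chosen so that the reciprocal $X_a(t)=t/z_a(t)$ satisfies
$$\mathbb E[X_a(t+1)-X_a(t)\mid\text{past}]\le r'_o(t)-r'_a(t).$$
If $o$ is suboptimal, then $X_{a^*}$ falls at rate $\Delta_o$, and a corruption $c(t)$ adds at most $2c(t)$. This is the linear recovery of [11].

Each counter depends on the rewards of only two arms, and it moves by at most one step in a direction fixed by the ticket. Two coupled copies therefore never cross. Improving the incumbent delays the alarm, and improving a challenger advances it.

### 3.2 The case when $t\ge\tau$

From the next block on, play does not depend on who the incumbent was, who raised the alarm, or when it rang. Arm $i$ thus faces three ordered situations: another arm is the incumbent, the base rule plays, or $i$ is the incumbent. Improving $i$ can only move it up this order.

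The base rule is wasteful by logarithmic factors, and the reserved pulls cost more still. In late terms, however, an alarm is either very unlikely or is caused by enough corruption to pay for both.

**Remark 1.** An election costs $O(H\log t)$. Holding one at every doubling of time would give $\log^2T$ regret. Here elections are doubly exponentially far apart, and the audit covers the time between them at cost $O(H)$ per doubling.

## 4 Conclusion and Future Directions

Monotonicity is compatible with the optimal regret $O(H\log T+C)$ in corrupted bandits, up to a term independent of $T$ and $C$. Truthful pay-per-click auctions inherit this bound, with the large payment variance that comes with Fact 2.

We have not optimized constants or run experiments. It remains open to remove the additive $\tilde O(K/\Delta^2)$ term. In Theorem 6, our bound on $A(K,\Delta)$ is exponential in $1/\Delta$, and the leading adversarial term exceeds that of Fact 3 by a factor $\log T$. We do not know whether either loss is necessary.

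## Appendix A. Proof of Theorem 4

Continue the game after round $T$ without corruption, so that all elections and terms are completed. This can only increase the regret. Let $C_j$ be the total cost in epochs $j,\dots,16j$. Summing over terms, $\sum_jC_j\le2C$.

### A.1 Elections

**Lemma 7.**

*(i) The active sets, the winner and the stages $m_a$ can be computed from the votes of active arms. If $m_a<\infty$, then $a$ is active in window $m_a$.*

*(ii) Fix the coins, let $\rho\le_i\rho'$, and use primes for the run on $\rho'$. If $i$ is active on $\rho$, it is active on $\rho'$. If $k\ne i$ is active on $\rho'$, it is active on $\rho$. Moreover, $w'\in\{w,i\}$, and:*

- *if $w=i$, then $w'=i$ and $m'_a\le m_a$ for all $a\ne i$;*
- *if $w=w'\ne i$, then $m'_i\ge m_i$ and the other $m_a$ are unchanged.*

*Proof.* (i) Suppose $s_k^m-s_a^m\ge\beta\varepsilon_m$ with $\beta\ge6$. At the next stage the difference is at least $(2\beta-6)\varepsilon_{m+1}\ge\beta\varepsilon_{m+1}$. Being beaten and being inactive are therefore permanent. In particular, the maximum score is always attained by an active arm, and $w$ is never beaten.

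If $s_k^m-s_a^m\ge12\varepsilon_m$, then $w$ beats $a$ at stage $m$, because $s_w^m>s_k^m-6\varepsilon_m$. So $a$ is active up to and including window $m_a$.

(ii) The scores of an arm depend only on its own rewards, and they are nondecreasing in those rewards. Each claim follows from the definitions. ∎

Call window $m$ *dirty* if its total cost exceeds $\varepsilon_mW_m/2$. Let $h$ be the first dirty window, with $h=M+1$ if there is none. Put $D=\varepsilon_hW_h$ if $h\le M$, and $D=0$ otherwise. Then $D$ is at most twice the cost spent during the election. The expected regret of the election's pulls is $\mathbb EQ$, where
$$Q=\sum_{a,m}\Delta_an_m\mathbb 1\{a\text{ is active in window }m\}\le K\sum_mn_m\le2^j/3 .$$

**Lemma 8.** *With probability at least $1-2^{-4j}$, all of the following hold: $|s_a^m-r_a|\le\varepsilon_m$ for all $a$ and $m<h$; $\Delta_w\le16\varepsilon_h$; and $Q=O(jH+D)$.*

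*Proof.* Let $\bar r_a^m$ be the average of $r'_a(t)$ over window $m$. Then $n_m(\hat r_a^m-\bar r_a^m)$ is a martingale sum with increments bounded by 1 and total conditional variance at most $n_m$. Freedman's inequality gives
$$\mathbb P(|\hat r_a^m-\bar r_a^m|>\varepsilon_m/2)\le2e^{-n_m\varepsilon_m^2/9}=2e^{-4j}.$$
Since $2KM\le2^j$, a union bound leaves failure probability at most $2^{-4j}$. Assume that there is no failure.

For $1\le m<h$ we have $|\hat r_a^m-r_a|\le\varepsilon_m$. Inductively $|s_a^{m-1}-r_a|\le2\varepsilon_m$, so $s_a^m=\hat r_a^m$. This proves the first claim.

Stages $h,h+1,\dots$ move a score by at most $6\varepsilon_h$ in total. Hence $|s_a^M-r_a|\le8\varepsilon_h$, which proves the second claim.

If $a$ is active in window $m\le h$, then $\Delta_a-2\varepsilon_{m-1}<12\varepsilon_{m-1}$, so $\Delta_a<28\varepsilon_m$. These windows contribute $O(j/\Delta_a)$ to $Q$ for each $a\ne a^*$. If $a$ is active in a window $m>h$, it was active in window $h$, so $\Delta_a<28\varepsilon_h$. These windows contribute at most $28\varepsilon_h2^j/3\le10D$ in total. ∎

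### A.2 Monotonicity

Fix $\rho\le_i\rho'$, and use the same coins in both runs.

**Lemma 9.** *In each term after the first, one of the following holds. Counters are compared up to time $\min\{\tau,\tau'\}$.*

- *(a) $o=o'=i$, $\ z'_a\le z_a$ for all $a\ne i$, and $\tau'\ge\tau$.*
- *(b) $o=o'\ne i$, $\ z'_i\ge z_i$, the other counters agree, and $\tau'\le\tau$.*
- *(c) $o\ne i$ and $o'=i$.*

*Proof.* The initial counter is nondecreasing in $m_a$. Lemma 7 therefore gives the three cases and the initial inequalities.

In a given round, a counter moves by at most one, in a direction determined by the ticket. Two unequal copies of it cannot cross. Two equal copies fire together and can differ only through the reward of arm $i$. In case (a) that reward is subtracted, and in case (b) it is added to $z_i$. The inequalities are thus preserved, and they imply the stated order of the alarms. ∎

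Let $I_t,I'_t$ indicate that $i$ is pulled in round $t$. Let $B_t,B'_t$ indicate that the base rule recommends $i$. Let $E_t$ be the event that both runs are in a base block and both pull their default arm by step 5.

**Lemma 10.** $I'_t-I_t\ge\mathbb 1\{E_t\}(B'_t-B_t)$.

*Proof.* On $E_t$ there is equality. Outside $E_t$ we show $I'_t\ge I_t$.

**Case 1.** A vote causes a pull in at least one run. If its arm is $i$, Lemma 7 gives $I'_t=1$. Otherwise Lemma 7 gives $I_t=0$.

**Case 2.** The round is reserved for $i$. Then $I'_t=0$ only if $o'\ne i$, $t<\tau'$, and the challenge does not fire at rate $p'_i$. This is case (b), so $t<\tau$ and $p_i\le p'_i$. Hence $I_t=0$.

**Case 3.** The round is reserved for $k\ne i$. Then $I_t=1$ only if $o=i$, $t<\tau$, and the challenge does not fire at rate $p_k$. This is case (a), so $t<\tau'$ and $p'_k\le p_k$. Hence $I'_t=1$.

**Case 4.** Both runs use step 5, and at least one is in an incumbent block. Suppose the run on $\rho$ is. Then either $o\ne i$ and $I_t=0$, or case (a) holds and $I'_t=1$. If only the run on $\rho'$ is, then $\tau'>\tau$. This excludes case (b), so $o'=i$ and $I'_t=1$. ∎

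The base rule $\mathcal R$ is pathwise monotone. Its votes are handled as in Case 1, and an election won by $i$ on $\rho$ is won by $i$ on $\rho'$. The rounds in which it is fed 0 depend only on the tickets. Thus $B'_t\ge B_t$ on $E_t$, and Lemma 10 shows that Algorithm 1 is pathwise monotone.

### A.3 When $t<\tau$

Write $\mathbb E_t$ for expectation given the past and the adversary's choice in round $t$.

**Lemma 11.** *For $t<\tau$ and $a\ne o$, the counter $z=z_a$ moves with probability at most $3p_a$. With $X_a(t)=t/z_a(t)$,*
$$\mathbb E_tX_a(t+1)\le X_a(t)+r'_o(t)-r'_a(t), \tag{2}$$
$$\mathbb E_tz_a(t+1)\le z+p_a\big(r'_a(t)-r'_o(t)\big)+\frac{4z}{t+1}. \tag{3}$$

*Proof.* The probabilities of an up step and a down step are
$$\frac{z(z+1)r'_a+z+1}{t+1}\qquad\text{and}\qquad\frac{z(z-1)r'_o}{t+1}.$$
Their sum is at most $3p_a$. Their difference is $p_a(r'_a-r'_o)+(2zr'_o+z+1)/(t+1)$, which gives (3).

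An up step lowers $1/z$ by $1/(z(z+1))$, and a down step raises it by $1/(z(z-1))$. Hence
$$\mathbb E_tX_a(t+1)=\frac{t+1}z-r'_a-\frac1z+r'_o\mathbb 1\{z>1\},$$
which gives (2). ∎

We use two properties of term $j\ge16$. A block containing round $t$ has length at most $2t/j$. Also, $\sum_t1/(t+1)\le\ln(t_{16j}/t_j)\le11j$, where the sum is over the term.

**Lemma 12.** *The election for term $j$, the default pulls in its incumbent blocks and its challenges before $\tau$ have total expected regret $O(jH+\mathbb EC_j)$.*

*Proof.* Lemma 8 gives $\mathbb EQ=O(jH+\mathbb EC_j)$ for the election. The other two contributions vanish if $\tau=t_j$. We therefore restrict all expectations below to the event $\tau>t_j$, on which every $m_a$ is finite.

*Default pulls.* Suppose $o\ne a^*$. Apply optional stopping to (2) with $a=a^*$, using $r'_o-r'_{a^*}\le-\Delta_o+2c(t)$ and $X_{a^*}\ge0$. Conditionally on the past at $t_j$,
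$$\Delta_o\,\mathbb E[\tau-t_j]\le X_{a^*}(t_j)+2\,\mathbb EC_j .$$
On the event of Lemma 8, no arm beats $a^*$ before stage $h$. So $m=m_{a^*}$ satisfies $h\le m\le M$. Since $W_m=u_m2^j$ is nonincreasing in $m$,
$$X_{a^*}(t_j)\le2\varepsilon_mW_m\le2D,\qquad 2^j\Delta_o\le16D .$$
Off that event, both quantities are at most $t_j$. It follows that
$$\mathbb E\big[\Delta_o(\tau-t_j)+2^j\Delta_o\big]=O(1+\mathbb EC_j). \tag{4}$$
The incumbent blocks have at most $\tau-t_j+2\tau/j\le2(\tau-t_j)+4\cdot2^j$ rounds, so (4) bounds their default regret.

*Challenges.* Let $a\notin\{o,a^*\}$. The inequality $4z\le\Delta_az^2/2+8/\Delta_a$ turns (3) into
$$\tfrac12\Delta_ap_a\le z_a(t)-\mathbb E_tz_a(t+1)+p_a\big(\Delta_o+2c(t)\big)+\frac8{\Delta_a(t+1)} .$$
Sum over $t<\tau$ and over these arms, and use $\sum_ap_a\le1$:
$$\tfrac12\,\mathbb E\sum_{a,t}\Delta_ap_a\le\mathbb E\Big[\sum_az_a(t_j)+\Delta_o(\tau-t_j)+2C_j\Big]+88jH .$$
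Finally, $z_a(t_j)\le2j2^{m_a}\le j/\Delta_a+\Delta_an_{m_a}$. Arm $a$ is active in window $m_a$, so $\sum_az_a(t_j)\le jH+Q$. Together with (4), this proves the lemma. ∎

### A.4 When $t\ge\tau$

**Lemma 13.** *In $n\ge2$ rounds, $\mathcal R$ has regret $O\big((K/\Delta)\log^3n+\mathbb E\sum_{t\le n}c(t)\big)$.*

*Proof.* The winner of an election of order $j$ is used for at most $12\cdot2^j$ rounds. Work on the event of Lemma 8, since its complement contributes $O(1)$ per election.

If $h\le M$, then $2^j\Delta_w\le16D$. If $h=M+1$, maximality of $M$ gives $2^j<144jK4^h$. Combined with $\Delta_w\le16\cdot2^{-h}$, this gives $2^j\Delta_w=O(jK/\Delta)$. Including $Q$, each election costs $O(jK/\Delta+D)$. There are $j$ elections of each order $j=O(\log n)$.

It remains to sum $D$. For each $m$, a block is window $m$ of at most one election. A block of length $W$ and cost $c$ therefore contributes at most
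$$\sum_m\varepsilon_mW\,\mathbb 1\{\varepsilon_mW<2c\}\le4c. \qquad ∎$$

Let $\bar m$ be the least $m$ with $8\varepsilon_m\le\Delta$, so that $2^{\bar m}<16/\Delta$. For $\delta\in(0,1)$, put
$$\bar z=\frac j{32}+10\bar m^22^{\bar m}+1,\qquad Y=2\bar z+\frac{12}\Delta\ln\frac{67jK}\delta .$$

**Lemma 14.** *If $Y\le Z_j$, the alarm of term $j$ rings with probability at most*
$$\delta+2^{-4j}+8Y2^{-j}\,\mathbb EC_j .$$

*Proof.* By Markov's inequality, it suffices to bound the probability that the alarm rings and $C_j\le2^j/(8Y)$.

Since $2^{\bar m}\le Y\le Z_j$, the election has at least $\bar m$ windows. Under the bound on $C_j$, none of the first $\bar m$ is dirty. On the event of Lemma 8, $a^*$ then beats every other arm at stage $\bar m$. Hence $o=a^*$ and all initial counters are at most $\bar z$.

Condition on any past at $t_j$ with these last two properties. Fix $a\ne a^*$, write $z_t=z_a(t)$, and put $\theta=\Delta/6$. Using $e^x\le1+x+x^2$ for $|x|\le1$ and Lemma 11,
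$$\mathbb E_te^{\theta(z_{t+1}-z_t)}\le1+2\theta c(t)p_a+\theta\,\frac{4z_t-\Delta z_t^2/2}{t+1}.$$
The last term is nonpositive if $z_t\ge8/\Delta$. Otherwise it is at most $4/(3(t+1))$, and $e^{\theta z_t}\le e^{4/3}$. In both cases,
$$\mathbb E_te^{\theta z_{t+1}}\le e^{\theta(z_t+2c(t)p_a)}+\frac6{t+1}.$$

Let $S_t=2\sum_{t_j\le s<t}c(s)p_a(s)$. Then
$$e^{\theta(z_t-S_t)}+\sum_{t\le s<t_{16j}}\frac6{s+1},$$
stopped at $\tau$, is a nonnegative supermartingale with initial value at most $67je^{\theta\bar z}$. By Ville's inequality and a union bound over arms, with probability at least $1-\delta$ every counter satisfies $z_t-S_t<Y/2$ for all $t\le\tau$.

Until $z_t$ first reaches $Y$, we have $p_a\le2Y^2/2^j$. So $C_j\le2^j/(8Y)$ implies $S_t\le Y/2$ up to and including that time. No counter can then reach $Y$, and the alarm does not ring. ∎

### A.5 Main proof of Theorem 4

Monotonicity was proved in A.2. We bound the regret.

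A base copy is fed 0 with probability $1/2$, independently of its current recommendation. It therefore faces an instance with all means and costs halved. Suppose its regret on that instance in $n$ rounds is at most $F(n)$ plus a constant times the expected cost, with $F$ nondecreasing.

Term $j$ has at most $(16j)^2$ blocks, each with $KZ_j^2$ reserved rounds in expectation. Put
$$\Phi_j=(16j)^2\big(KZ_j^2+2F(2^{16j})\big).$$
The base blocks and the pulls of step 4 cost at most $\Phi_j\,\mathbb P(\text{alarm in term }j)+O(\mathbb EC_j)$.

Term 1 has constant length. Any other term whose election has begun by round $T$ has $j\le\log_2T$, and these indices form a geometric sequence. Lemma 12 now gives
$$Rg(T)\le O(H\log T+C)+\sum_{j}\Phi_j\,\mathbb P(\text{alarm in term }j), \tag{5}$$
where the sum is over these terms.

By Lemma 13, $\Phi_j=O(Kj^2Z_j^2+Kj^5/\Delta)$. Put $L=\ln(2K/\Delta)$ and take $\delta=2^{-j}$, so that $Y=O((j+L^2)/\Delta)$. Call term $j$ *late* if
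$$Z_j\ge\kappa_0\,j(j+L^2)/\Delta,$$
where $\kappa_0$ is a sufficiently large absolute constant.

In a late term, $Y\le Z_j$ and $8Y\Phi_j\le144jKZ_j^3\le2^j$. By Lemma 14, its summand in (5) is at most $2+\mathbb EC_j$.

In any other term, $(2^j/(144jK))^{1/3}<1+\kappa_0j(j+L^2)/\Delta$. This forces $j=O(L)$ and $Z_j=O(L^3/\Delta)$. The sum of $\Phi_j$ over these terms is $O(KL^8/\Delta^2)$. ∎

## Appendix B. Proof of Theorem 6

### B.1 A base rule with an adversarial guarantee

The rule $\mathcal L$ uses its own copy of the calendar. Let $j_0$ be the least index such that $Kj^3\le2^j$ for all $j\ge j_0$. In epoch $j\ge j_0$, each round is set aside to sample arm $a$ with probability $j^32^{-j}$, for each $a$. Let $G_a$ be the total reward of $a$ since the start of epoch $j_0$, and let $\hat G_a$ be its importance-weighted estimate from these samples.

A block of epoch $j\ge j_0$ is a *leader block* if, at its start, some arm's estimate exceeds all others by at least $3\cdot2^j$. That arm then gets all non-sampling rounds of the block. In every other block, including all blocks before epoch $j_0$, those rounds go to a fresh copy of $\mathcal B_{2^j}$. This copy is fed 0 in sampling rounds. Both guarantees of Fact 3 hold for prefixes of a block, by padding with zero clicks.

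**Lemma 15.** *The rule $\mathcal L$ is ex-post monotone. In $n\ge2$ rounds, its regret on any click table is $O(\sqrt{Kn\log K\log n}+K\log^5n)$. Against oblivious corruption, its regret is at most $O(K\log^5n+C)+A_0(K,\Delta)$ for some function $A_0$.*

*Proof.* Fix the sampling coins. Raising $b_i$ raises only $\hat G_i$. The type of a block can therefore move only forward in the order: another arm leads, $\mathcal B$ plays, $i$ leads. Together with Fact 3, this gives monotonicity.

In epoch $j$, the estimate $\hat G_a$ has increments at most $2^j/j^3$ and variance at most $2\cdot4^j/j^2$. By Bernstein's inequality, at the start of a block all estimates are within $2^j$ of their means, except with probability $2Ke^{-j^2/5}$. Since $K\le2^j$, these failures cost $O(1)$ in total.

On a fixed table, and without a failure, the arm chosen in a leader block maximizes $G_a$ throughout that block. Its reward equals the increase of $\max_aG_a$. In any other block, the best arm of the block earns at least that increase. There are $O(K\log^5n)$ sampling rounds in expectation. The regret is therefore at most
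$$O(K\log^5n)+\sum_{\text{blocks}}\mathbb P(\mathcal B\text{ plays})\cdot O\big(\sqrt{K2^j\log K}\big). \tag{6}$$
The last epoch $J$ satisfies $J2^J=O(n)$, so (6) gives the adversarial bound.

Under oblivious corruption, the regret is at most $2C$ plus the average of (6) over tables. Let $j\ge j_0+15/\Delta$ and $2^j\ge C$. The expected estimated lead of $a^*$ is then at least $\Delta(j-1)2^{j-1}-2C\ge5\cdot2^j$. The same Bernstein bound shows that the block is a leader block, except with probability $2Ke^{-j^2/5}$.

An epoch $j\ge j_0$ contributes at most $O(j\sqrt{K2^j\log K})=O(2^j)$ to the sum in (6). Those with $2^j<C$ thus contribute $O(C)$ in total. The epochs before $j_0+15/\Delta$ contribute at most their total length, which we take as $A_0$. ∎

### B.2 The modified algorithm

Make the following changes to Algorithm 1.

1. Use $\mathcal L$ as the base rule.
2. For $j\ge16$, set $Z_j=j/8$ if this value satisfies (1), and $Z_j=0$ otherwise.
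3. At the midpoint of epoch $j$, the incumbent $o$ of term $j$ is known. If it differs from the current incumbent, ring the current term's alarm, unless it has already rung. Call $o$ *re-elected* if that alarm has still not rung after this check.
4. If $o$ is neither re-elected nor *confirmed*, ring the alarm of term $j$ at $t_j$.

To define confirmation, use the reserved rounds to form importance-weighted estimates of each arm's total reward over the second half of epoch $j$. Arm $o$ is confirmed if its estimate exceeds all others by at least $3\kappa2^j$, for a constant $\kappa$ fixed next. If $Z_{j/16}=0$, it is not confirmed. Whenever confirmation is needed, the old alarm has rung, so all reserved rounds are observed.

If $Z_{j/16}>0$, the reserved rate is $\Theta(j^22^{-j})$. Each estimate then has variance $O(4^j/j)$ and increments $O(2^j/j^2)$. Choose an absolute constant $\kappa\ge64$ large enough that Bernstein's inequality gives
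$$\mathbb P(\text{some estimate differs from its mean by more than }\kappa2^j)\le2^{-4j}. \tag{7}$$

### B.3 Main proof of Theorem 6

**Monotonicity.** We check by induction over terms that the new alarms respect Lemma 9. Nothing is required in case (c).

Consider the midpoint alarm. In case (a), if $i$ loses the new election on $\rho'$, it loses on $\rho$. In case (b), if the incumbent loses on $\rho$, it loses on $\rho'$. Both statements follow from Lemma 7.

Consider the alarm at $t_j$. In case (a), confirmation of $i$ on $\rho$ implies confirmation on $\rho'$. If $i$ is re-elected on $\rho$, the previous term was in case (a), so $i$ is re-elected on $\rho'$. In case (b), confirmation of $o$ on $\rho'$ implies confirmation on $\rho$. If $o$ is re-elected on $\rho'$, the previous term was in case (b), so $o$ is re-elected on $\rho$.

Lemmas 9 and 10 therefore remain valid. Now raise $b_i$, fix a block, and condition on the coins before it. The event $E_t$ depends only on the ticket of round $t$, has the same probability throughout the block, and is independent of $(B_t,B'_t)$. The same is true of the event that the base copy receives its true reward, which has probability $1/2$. So
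$$\mathbb E\sum_ty_i(t)\mathbb 1\{E_t\}(B'_t-B_t)$$
is a nonnegative multiple of the change in the expected clicks of $i$ under $\mathcal L$, on the table that $\mathcal L$ is fed. This change is nonnegative by Lemma 15. Lemma 10 now gives ex-post monotonicity.

**Corrupted rewards.** The proof of Lemma 12 is unaffected by earlier alarms. So (5) holds, now with $\Phi_j=O(Kj^7+j^2A_0(K,\Delta/2))$.

Take $\delta=1/\Phi_j$. For fixed $K$ and $\Delta$, we have $Y=j/16+O(\log j)$. Hence $Y\le Z_j$ and $8Y\Phi_j\le2^j$ for all sufficiently large $j$.

The proof of Lemma 14 must also exclude the two new alarms when $C_j\le2^j/(8Y)$ and $o=a^*$. The next election again selects $a^*$, except with probability $2^{-4j}$. The expected lead of $a^*$ in the confirmation is at least $\Delta j2^{j-1}-2\cdot2^j$, which exceeds $5\kappa2^j$ for large $j$. By (7), confirmation fails with probability at most $2^{-4j}$.

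Each sufficiently large term thus contributes $O(1)+\mathbb EC_j$ to the sum in (5). The remaining terms contribute a constant $A(K,\Delta)$.

**Adversarial rewards.** Fix a table and a comparator $a$, and set all rewards after round $T$ to zero. Up to round $T$ there are $O(K\log^4T)$ firing votes and reserved rounds in expectation. It therefore suffices to bound the regret of the default arms.

In a base block, their expected regret against any fixed arm is at most twice the adversarial bound of Lemma 15. The sum of these bounds over all blocks up to $T$ is
$$O\big(\sqrt{KT\log K}\,\log T+K\log^7T\big). \tag{8}$$

For term $j$, define a debt $d_j=X_a(t_j)$ and a credit $v_j=\tau/(2Z_j)$ if $o\ne a$ and $\tau>t_j$. Otherwise set both to zero. Note that $d_j\le32t_j/j\le64\cdot2^j$.

When $d_j>0$, we have $X_a(\tau)\ge\tau/Z_j$. At most $2\tau/j=\tau/(4Z_j)$ rounds of incumbent blocks lie at or after $\tau$. Optional stopping in (2) therefore bounds the default regret in the incumbent blocks of term $j$ by $\mathbb Ed_j-\mathbb Ev_j$.

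It remains to pay the debts. If $d_j>0$, the incumbent was re-elected or confirmed.

**Case 1: it was re-elected.** The previous term had the same incumbent $o\ne a$, threshold $j/128$, and no alarm before $t_j/2$. So $v_{j/16}\ge32t_j/j\ge d_j$.

**Case 2: it was confirmed but not re-elected.** Let $N_j$ be the event that the previous alarm rang by the midpoint of epoch $j$. Let $\Gamma_j\ge0$ be the lead of the best arm over $a$ in the second half of that epoch. This lead is a fixed number.

The event $N_j$ is decided before that half, and on $N_j$ all its blocks are base blocks. Comparing them with the best arm of the half lets us subtract $\Gamma_j\mathbb P(N_j)$ from (8).

If $\Gamma_j\ge64\cdot2^j$, this pays the expected debt on $N_j$. Otherwise, by (7), an arm $o\ne a$ is confirmed with probability at most $2^{-4j}$, and that expected debt is at most 1.

Combining the two cases,
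$$\mathbb Ed_j\le\mathbb Ev_{j/16}+\Gamma_j\mathbb P(N_j)+1 .$$
Summing over the terms that begin by round $T$, the credits cancel the debts up to 1 per term. The total regret is bounded by (8). ∎
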